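\documentclass[a4paper]{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fX}{\mathbf{X}}
\newcommand{\FISP}[1]{FISP with $\langle$#1$\rangle$}

\title{EF1 and Individual Optimality in Interval Scheduling:\\
A Tight $2/3$ Bound for Identical Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs with release times, deadlines and processing times are to be divided among agents, each of whom processes one job at a time. A schedule is $\alpha$-individually optimal ($\alpha$-IO) if every agent gets at least an $\alpha$ fraction of the best she could assemble from her own jobs and the unscheduled ones. Li, Li and Zhang showed that envy-freeness up to one item (EF1) can be incompatible with exact individual optimality. We ask how much individual optimality an EF1 schedule can always retain. For identical utilities the answer is exactly $2/3$, for every number $m\ge 2$ of agents and for both rigid and flexible jobs. This result is existential. For binary utilities, which may differ between agents, an EF1 and exactly IO schedule always exists. We also give polynomial-time algorithms for two special cases of binary utilities.
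\end{abstract}

\section{Introduction}

Suppose that an office posts next week's part-time shifts, together with the list of shifts that nobody received. A worker who reads the notice can make two complaints. She may point to a colleague whose shifts are much better than hers. Or she may point to the unassigned list and show that, by dropping some of her shifts, moving others and picking up a few from the list, she would gain at nobody's expense. The office would like to avoid both complaints, but answering the second can provoke the first.

Li, Li and Zhang \cite{LLZ} model this situation as the \emph{fair interval scheduling problem} (FISP). The first complaint is measured by \emph{envy-freeness up to one item} (EF1). For the second they introduce \emph{individual optimality} (IO), a weakening of Pareto optimality, and its approximate version $\alpha$-IO. When all jobs have the same value, they compute an EF1 schedule that is IO for rigid jobs and $1/2$-IO for flexible jobs. When jobs have different values, they show that EF1 and IO may be incompatible, even if all agents agree on the values. This does not say how severe the conflict is, and so we ask:
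\begin{center}
\emph{What is the largest $\alpha$ such that an EF1 and $\alpha$-IO schedule always exists?}
\end{center}

The charity technique of \cite{CKMS,BKSS} gives $\alpha\ge 1/2$ under any downward-closed constraint. In that generality $1/2$ cannot be improved, even if all items have the same value (see Section~\ref{sec:approx}). A better bound must therefore use the fact that jobs compete for time.

\subsection{Main Results}

{\bf Identical Utilities.}
We determine the constant when jobs have arbitrary values on which the agents agree. This is the setting of the impossibility result in \cite{LLZ}, whose instance excludes only $\alpha>3/4$. Our schedule also gives everyone $2/3$ of the maximin share (MMS).

\medskip\noindent
{\bf Main Result 1.}
Every FISP instance with identical utilities has a schedule that is EF1, $2/3$-IO and $2/3$-MMS. For every number $m\ge2$ of agents, neither constant can be increased, even for rigid jobs.
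\medskip

The obvious approach is to maximize the smallest utility and then cut the other bundles down until they are EF1. This gives no more than $1/2$. Take two agents, one long job of value $1$, and many tiny jobs of total value just below $2$ that run one after another during the long job. The smallest utility is maximized by scheduling the long job, and EF1 then forces almost half of the tiny jobs to be wasted. The right choice is to discard the long job and make the poorest agent slightly poorer.

We capture this with a \emph{score} that discounts bundles dominated by one job. An exchange lemma shows that an agent who is forced to waste more than a third can improve the score of the poorest agent. A leximin argument then finishes the proof, unless two valuable jobs fit on one machine. For that case we show that the excess waste of all agents can be removed by setting aside a single small set of jobs, which we attach to one of the two valuable jobs.

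\medskip\noindent
{\bf Binary Utilities.}
Next, let every agent value each job at $0$ or $1$, with different agents possibly liking different jobs. Here nothing is lost. In particular, the factor $1/2$ in \cite{LLZ} for unweighted flexible jobs is not caused by fairness.

\medskip\noindent
{\bf Main Result 2.}
Every FISP instance with binary utilities has an EF1 and IO schedule. If the jobs are rigid, one can be found in polynomial time.

\medskip\noindent
{\bf Main Result 3.}
For unweighted flexible jobs, any polynomial-time $\beta$-approximation algorithm for scheduling the most jobs on one machine yields a polynomial-time algorithm for an EF1 and $\beta$-IO schedule.
\medskip

With the randomized algorithm of \cite{AGTW}, this raises the polynomial-time guarantee from $1/2$ to $3/4-\epsilon$, with high probability. With that of the recent preprint \cite{CKKMOS}, it becomes $11/12-\epsilon$. For arbitrary non-identical utilities we do not determine the constant; it lies between $1/2$ and $2/3$.

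\subsection{Related Works}

Rigid jobs are a special case of items with a conflict graph \cite{HH}. In that model EF1 has mostly been combined with completeness or with \emph{maximality}, which requires that no unallocated item can be added to a bundle. Maximal EF1 allocations exist for two agents on interval graphs \cite{EGKNSV} and on all graphs, but can fail to exist for more agents on general graphs \cite{IMY}. Unlike IO, maximality does not let an agent trade her items for unallocated ones. Borst, Shahkarami and Vaish \cite{BSV} measure the cost of EF1 by the total number of scheduled jobs, and show that this price tends to $3/2$ for unweighted rigid jobs. In that case EF1 costs no individual optimality, so their constant measures something different from ours. For binary utilities and unit processing times the valuations are matroid rank functions, for which EF1 is compatible even with Pareto optimality \cite{BCIZ}.

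Several of our tools have precedents. Refined leximin orders were used for identical valuations by Plaut and Roughgarden \cite{PR}. Cutting two timetables at a common moment, and replacing a job by one that finishes earlier, are standard operations, and both are used for EF1 in \cite{BSV}. Algorithm~\ref{alg:rigid} extends the round-robin algorithm of \cite{LLZ}. The component swap in Algorithm~\ref{alg:flex} is the one used for equitable colorings of claw-free graphs \cite{dW}.

\section{Preliminaries}

\subsection{Fair Interval Scheduling Problem}

We use the model of \cite{LLZ}. There are agents $a_1,\dots,a_m$ with $m\ge2$, and a set $J$ of $n$ jobs. Time is divided into slots. Job $j$ has a release time $r_j$, a deadline $d_j$ and a processing time $p_j\le d_j-r_j+1$, all positive integers. A \emph{placement} of $j$ is a set of $p_j$ consecutive slots in $\{r_j,\dots,d_j\}$. A \emph{timetable} of $X\subseteq J$ gives its jobs pairwise disjoint placements, and $X$ is \emph{feasible} if it has a timetable. We write $X+j$ and $X-j$ for adding and deleting a job.

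Agent $a_i$ has a value $u_i(j)\ge0$ for each job. A feasible set is worth the sum of its values, and an arbitrary set is worth as much as its best feasible subset. Thus $u_i$ is monotone and subadditive. A \emph{schedule} $\fX=(X_1,\dots,X_m)$ consists of disjoint feasible sets, called \emph{bundles}. The unscheduled jobs form the \emph{charity} $X_0$.

Utilities are \emph{identical} if all $u_i$ equal one function $u$, \emph{binary} if all $u_i(j)\in\{0,1\}$, and \emph{unweighted} if all $u_i(j)=1$. Jobs are \emph{rigid} if each has only one placement, and \emph{flexible} in general. We name the cases as \FISP{utility type, job type}.

\subsection{Solution Concepts}

\begin{definition}[EF1 Schedule]
A schedule is EF1 if for all agents $a_i,a_k$ with $X_k\ne\emptyset$ there is $j\in X_k$ such that $u_i(X_i)\ge u_i(X_k-j)$.
\end{definition}

\begin{definition}[$\alpha$-IO Schedule]
A schedule is $\alpha$-IO if $u_i(X_i)\ge\alpha\cdot u_i(X_i\cup X_0)$ for every agent $a_i$. It is IO if this holds with $\alpha=1$.
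\end{definition}

For identical utilities, let $\MMS=\max_{\fX}\min_{i\in[m]} u(X_i)$. A schedule is $\alpha$-MMS if all its bundles are worth at least $\alpha\cdot\MMS$.

The \emph{leximin} order compares two vectors of length $m$ lexicographically after sorting each in non-decreasing order. We use it through the following immediate fact.
\begin{itemize}
\item[(L)] If, for some $\sigma$, the entries of $\mathbf y$ that are at most $\sigma$ form a proper sub-multiset of the entries of $\mathbf x$ that are at most $\sigma$, then $\mathbf y$ is leximin-larger than $\mathbf x$.
\end{itemize}

\section{EF1 and Approximately IO Scheduling}\label{sec:approx}

We begin with the bound that follows from earlier work.

\begin{observation}[following \cite{CKMS,BKSS}]\label{obs:half}
Every FISP instance has an EF1 and $1/2$-IO schedule.
\end{observation}

Indeed, start from empty bundles. While some agent prefers the charity to her bundle, choose an inclusion-minimal subset of $X_0$ that some agent prefers to her bundle, and let that agent exchange her bundle for it. Minimality preserves feasibility and EF1, and the total utility rises. At the end, $u_i(X_i\cup X_0)\le u_i(X_i)+u_i(X_0)\le2u_i(X_i)$.

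This argument works for all downward-closed constraints, and there it is optimal. Take three agents and $4q$ items of value $1$ whose conflict graph is $K_{2q,2q}$. Every bundle lies within one side, so some agent has at most $q$ items, and by EF1 all have at most $q+1$. One side is used by at most one agent, so some agent could obtain all of its $2q$ items. The ratio is at most $(q+1)/(2q)$.

For jobs we can do better.

\begin{theorem}\label{thm:main}
Every instance of \FISP{identical, flexible} has a schedule that is EF1, $2/3$-IO and $2/3$-MMS.
\end{theorem}

\subsection{An Impossibility Result}

We first show that both constants are tight. The instances have the shape used in \cite{LLZ}. The values $2$ and $3$ also occur in an example of \cite{IMY}, on a different conflict graph.

\begin{lemma}\label{lem:tight}
For every $m\ge2$ and $0<\epsilon<1$, \FISP{identical, rigid} has
\begin{enumerate}[(a)]
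\item an instance in which no EF1 schedule is $\alpha$-IO for any $\alpha>2/3$;
\item an instance in which every EF1 and $2/3$-IO schedule gives some agent at most $\frac{2}{3-\epsilon}\cdot\MMS$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both instances have some pairwise disjoint short jobs and $m-1$ long jobs that overlap every other job. So at least one agent has no long job.

(a) Take three short jobs of value $2$, and give the long jobs value $3$. If exactly one agent has no long job, then EF1 allows her at most two short jobs, although all three are available to her. Otherwise a long job is unscheduled, and some agent has no long job and at most one short job. In both cases the ratio is at most $2/3$.

(b) Take five short jobs of value $1$, and give the long jobs value $3-\epsilon$, so that $\MMS\ge3-\epsilon$. If exactly one agent has no long job, then EF1 allows her at most three of the five short jobs, and the schedule is not $2/3$-IO. Otherwise some agent has utility at most $2$.
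\end{proof}

\subsection{Scores and Rich Sets}

The rest of this section proves Theorem~\ref{thm:main}. Jobs of value $0$ can be left to the charity, so we assume that all values are positive. We also assume $n\ge m$, since otherwise we give each job to a different agent.

A \emph{top} job of a feasible set $X$ is a most valuable one. Let $u^-(X)$ be the value of $X$ without a top job, with $u^-(\emptyset)=0$. For $\tau>0$, call $X$ \emph{$\tau$-safe} if $u^-(X)\le\tau$. A feasible set $Z+j$ is $\tau$-safe whenever $u(Z)\le\tau$. A schedule has \emph{level} $\tau$ if every bundle is $\tau$-safe and worth at least $\tau$. Such a schedule is EF1.

\begin{definition}[Score]
The score of a feasible set $X$ is
$s(X)=\min\bigl\{u(X),\ \tfrac23\bigl(u(X)+u^-(X)\bigr)\bigr\}$.
\end{definition}

A single job scores $2/3$ of its value, while a set in which no job carries more than half of the value is not discounted. The following properties are immediate.
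\begin{enumerate}[(S1)]
\item $\max\{u^-(X),\frac23u(X)\}\le s(X)\le u(X)$.
\item If $u(X)>\tau$ and $u^-(X)\ge\tau/2$, then $s(X)>\tau$. This applies when $X$ is the union of two disjoint sets, each worth more than $\tau/2$.
\item If $s(X)\le\tau\le\tau'$ and no job of $X$ is worth more than $\tau'$, then $u(X)\le\frac34\tau+\frac12\tau'$.
\end{enumerate}

The first lemma says that cutting a set down to a safe one leaves a high score.

\begin{lemma}\label{lem:trim}
Let $Y$ be a feasible set with at most one job worth more than $\tau$, and let $W$ be a most valuable $\tau$-safe subset of $Y$. Then $W=Y$ or $s(W)>\tau$.
\end{lemma}

\begin{proof}
Suppose $x\in Y\setminus W$. Singletons are safe, so $W$ has a top job $y$. The set $W-y+x$ is safe, so $u(x)\le u(y)$, and hence $u(x)\le\tau$. Thus $\{x,y\}$ is safe, which gives $u^-(W)\ge u(x)$. The set $W+x$ is not safe, which gives $u^-(W)+u(x)>\tau$. It follows that $u^-(W)>\tau/2$ and $u(W)>\tau$. Apply (S2).
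\end{proof}

The next definition describes the sets that obstruct $2/3$-IO at level $\tau$.

\begin{definition}[Rich Set]
A feasible set $Y$ is \emph{$\tau$-rich} if it has at most one job worth more than $\tau$, and every $\tau$-safe subset of $Y$ is worth less than $\frac23u(Y)$.
\end{definition}

\begin{lemma}\label{lem:rich}
Let $Y$ be $\tau$-rich.
\begin{enumerate}[(a)]
\item Deleting at most two jobs from $Y$ leaves a set worth more than $\tau$.
\item If $Y$ is the disjoint union of $B$, $\{x\}$ and $Z$, and $u(Z)\le\tau$, then $2u(B)+u(Z)>2\tau$.
\item If $\emptyset\ne S\subseteq Y$ and $u^-(S)\le\tau/2$, then $s(Y\setminus S)>\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
No three safe subsets cover every job of $Y$ twice, since one of them would be worth at least $\frac23u(Y)$. Every subset with at most two jobs is safe and $Y$ is not, so $|Y|\ge3$.

(a) Let $x,y\in Y$ be distinct and $Z=Y-x-y$. If $u(Z)\le\tau$, then $Z+x$, $Z+y$ and $\{x,y\}$ are safe and cover $Y$ twice.

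(b) Suppose that $u(B)+u(Z)/2\le\tau$. Then $Z\neq\emptyset$, as otherwise $Y=B+x$ is safe. Partition $Z$ into $Z_1$, $\{z\}$ and $Z_2$ with $u(Z_1),u(Z_2)\le u(Z)/2$, by taking a weighted median $z$ in any order of $Z$. The sets $(B\cup Z_1)+z$, $(B\cup Z_2)+x$ and $Z+x$ are safe and cover $Y$ twice.

(c) Let $Z=Y\setminus S$ and let $x$ be a top job of $S$. Part (b) with $B=S-x$ shows that $u(Z)>\tau$. Part (a) gives $u^-(Z)>\tau-u^-(S)\ge\tau/2$. Apply (S2).
\end{proof}

We now use time. In a timetable, two given slots are occupied by at most two jobs. By Lemma~\ref{lem:rich}(a), a rich set can therefore be cut at any two slots and still be worth more than $\tau$.

\begin{lemma}[Exchange Lemma]\label{lem:exchange}
Let $P$ be a feasible set with $u(P)=\tau>0$, and let $Y$ be a $\tau$-rich set disjoint from $P$. Then $P\cup Y$ contains two disjoint feasible sets whose scores exceed $s(P)$.
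\end{lemma}

\begin{proof}
Scale the values so that $\tau=1$, and fix timetables of $P$ and $Y$. Choose $q\in P$ such that the set $P_1$ of jobs before $q$ and the set $P_2$ of jobs after $q$ are each worth at most $1/2$. Put $P_0=\{q\}$. Delete the jobs of $Y$ that occupy the first or the last slot of $q$. The remaining jobs form sets $E_1$, $E_0$ and $E_2$, lying before, inside and after the placement of $q$, respectively. By Lemma~\ref{lem:rich}(a), $u(E_i)>u(P_i)$ for some $i\in\{0,1,2\}$.

Fix this $i$, and put $\ell=u(P_i)$ and $Q=P\setminus P_i$. For every $S\subseteq E_i$, the sets
\[
P'=Q\cup S\qquad\text{and}\qquad Z=Y\setminus S
\]
are disjoint and feasible. It remains to choose $S$.

\emph{Case 1: $\ell\le1/2$.} Let $S\subseteq E_i$ be inclusion-minimal with $u(S)>\ell$. Then $u^-(S)\le1/2$, so $s(Z)>1\ge s(P)$ by Lemma~\ref{lem:rich}(c). Also $u(P')>1$. If $S$ contains a top job of $P'$, then $u^-(P')\ge u(Q)\ge1/2$, and $s(P')>1$ by (S2). Otherwise a top job of $P'$ belongs to $P$. Then both $u$ and $u^-$ are larger on $P'$ than on $P$, and so is the score.

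\emph{Case 2: $\ell>1/2$.} Now $P_i=\{q\}$ and $u^-(P)=1-\ell$. Put $\sigma=s(P)$ and $\rho=(1+\ell)/3$. Then $1/2<\rho<\ell$ and
\[
\sigma=\tfrac23(2-\ell)=1-\ell+\rho=2-2\rho<1 .
\]
A feasible set $X$ has score above $\sigma$ exactly when $u(X)>\sigma$ and $u(X)+u^-(X)>2-\ell$. Let $S\subseteq E_i$ be inclusion-minimal subject to
\[
u(S)>\rho\qquad\text{and}\qquad u(S)+u^-(S)>\ell .
\]
Such a set exists because $E_i$ satisfies both conditions.

We have $u(P')>1-\ell+\rho=\sigma$. If $S$ contains a top job of $P'$, then
\[
u(P')+u^-(P')=2(1-\ell)+u(S)+u^-(S)>2-\ell .
\]
Otherwise $u^-(P')\ge u(S)$, so $u(P')+u^-(P')>1-\ell+2\rho>2-\ell$. Hence $s(P')>\sigma$.

To bound $s(Z)$, take any $x\in S$ and put $B=S-x$. Lemma~\ref{lem:rich}(a) gives
\begin{equation}\label{eq:two}
u(B)+u^-(Z)>1\qquad\text{and}\qquad u^-(B)+u(Z)>1 .
\end{equation}
Suppose first that $u(B)\le\rho$. Then $u^-(Z)>1-\rho=\sigma/2$, and Lemma~\ref{lem:rich}(b) gives $u(Z)>\min\{1,2-2\rho\}=\sigma$. So $s(Z)>\sigma$ by (S2). Suppose next that $u(B)>\rho$. The minimality of $S$ forces $u(B)+u^-(B)\le\ell$. Adding the inequalities in \eqref{eq:two} gives $u(Z)+u^-(Z)>2-\ell$. The second of them also gives $u(Z)>1-\ell+u(B)>\sigma$. Again $s(Z)>\sigma$.
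\end{proof}

\subsection{Setting Aside One Chunk}

Our second tool concerns maximum packings of sets worth more than $\tau$. We show that the $2/3$-IO condition can be met for all sets of such a packing at once, after at most one small set of jobs has been withdrawn from the charity.

A \emph{pair} is a feasible set of two jobs. A family $\cG$ of feasible sets is \emph{$\tau$-regular} if
\begin{enumerate}[(G1)]
\item every member is worth more than $\tau$;
\item every feasible set of score above $\tau$ is a member;
\item if both jobs of a pair are worth more than $\tau$, then each of them, as a singleton, is a member.
\end{enumerate}
By (G2) and (S1),
\begin{equation}\label{eq:nomember}
u(F)\le\tfrac32\tau\quad\text{for every $F\subseteq J$ that contains no member of $\cG$.}
\end{equation}
For $K\subseteq J$, let $\nu_\cG(K)$ be the largest number of disjoint members contained in $K$. We omit the subscript when the family is clear.

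\begin{definition}[Settled Set]
A set $K$ is \emph{settled} if it contains $k=\nu(K)$ disjoint $\tau$-safe members $R_1,\dots,R_k$ such that, with $C=K\setminus\bigcup_iR_i$, we have $u(R_i\cup C)\le\frac32u(R_i)$ for all $i$. We then say that $R_1,\dots,R_k$ \emph{settle} $K$.
\end{definition}

\begin{definition}[Spare Chunk]
A \emph{$\tau$-chunk} is an inclusion-minimal feasible set worth more than $\tau/2$, together with a timetable. Its \emph{span} is the shortest interval of slots containing all its placements. A chunk $S\subseteq K$ is \emph{spare} in $K$ if $\nu(K\setminus S)=\nu(K)$.
\end{definition}

By minimality, a chunk $S$ has $u^-(S)\le\tau/2$, and either $|S|=1$ or $u(S)\le\tau$.

\begin{lemma}[Chunk Lemma]\label{lem:chunk}
Let $\cG$ be $\tau$-regular and $K\subseteq J$.
\begin{enumerate}[(a)]
\item If $K$ is not settled, then for every slot $x$ some spare chunk of $K$ lies entirely before $x$ or entirely after $x$.
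\item If $S_0$ is a spare chunk of $K$, then $K$ has a spare chunk $S$ such that the span of $S$ is contained in the span of $S_0$ and $K\setminus S$ is settled.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts rest on the following claim.

\begin{claim}\label{cl:rich}
If $K'\subseteq J$ is not settled, then it contains a $\tau$-rich set $Y$ such that every chunk contained in $Y$ is spare in $K'$.
\end{claim}

Every member contains a safe member. This follows from (G3) if it has two jobs worth more than $\tau$, and from Lemma~\ref{lem:trim} and (G2) otherwise. So we may choose $k=\nu(K')$ disjoint safe members $R_1,\dots,R_k$ in $K'$ of maximum total value. Let $C$ be the rest of $K'$. As $K'$ is not settled, there are an index $i$ and a feasible $Y\subseteq R_i\cup C$ with $u(Y)>\frac32u(R_i)$. By (G1) and (S1), $s(Y)>\tau$.

The set $Y$ has at most one job worth more than $\tau$, since otherwise (G3) lets us replace $R_i$ by two members. By Lemma~\ref{lem:trim} and (G2), a most valuable safe subset $W$ of $Y$ is a member. The choice of $R_i$ gives $u(W)\le u(R_i)<\frac23u(Y)$, so $Y$ is rich. For any chunk $T\subseteq Y$, the set $Y\setminus T$ is a member by Lemma~\ref{lem:rich}(c). It can replace $R_i$, so $T$ is spare. This proves the claim.

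(a) Apply Claim~\ref{cl:rich} to $K$, fix a timetable of $Y$, and delete the job occupying $x$, if there is one. By Lemma~\ref{lem:rich}(a), the jobs on one side of $x$ are worth more than $\tau/2$. They contain a chunk.

(b) Among the spare chunks whose span is contained in that of $S_0$, let $S$ have the shortest span. Suppose that $K'=K\setminus S$ is not settled. Take $Y$ from Claim~\ref{cl:rich}, fix a timetable of $Y$, and delete the jobs that occupy the first or the last slot of the span of $S$. Every other job lies strictly inside this span or is disjoint from it. By Lemma~\ref{lem:rich}(a), one of these two groups is worth more than $\tau/2$. Let $T$ be a chunk in that group, with the placements it has in $Y$. Then
\[
\nu\bigl(K\setminus(S\cup T)\bigr)=\nu(K')=\nu(K).
\]
If $T$ lies inside, it is a spare chunk of $K$ with a shorter span than $S$. If $T$ lies outside, then $S\cup T$ is feasible and is a member by (S2) and (G2), so $K$ contains $\nu(K)+1$ disjoint members. Both are impossible.
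\end{proof}

\subsection{Main Existential Theorem}

Define
\[
\sigma^*=\max_{\fX}\min_{i\in[m]}s(X_i),\qquad
\theta=\max\bigl\{\min\{u(j),u(j')\}:\{j,j'\}\text{ is a pair}\bigr\},
\]
with $\theta=0$ if there is no pair. By (S1), $0<\frac23\MMS\le\sigma^*\le\MMS$. Call a schedule \emph{good} if it is $2/3$-IO and has level $\tau$ for some $\tau\ge\sigma^*$. We construct a good schedule in each of three cases.

\subsubsection{No Valuable Pair}

\begin{lemma}\label{lem:case1}
If $\theta\le\sigma^*$, then there is a good schedule.
\end{lemma}

\begin{proof}
Let $\fX^*$ be a schedule whose vector of scores is leximin-largest. Let $P$ be a bundle of $\fX^*$ of the smallest \emph{value}, and put $\tau=u(P)$ and $\sigma=s(P)$. Then $\theta\le\sigma^*\le\sigma\le\tau$, so no feasible set has two jobs worth more than $\tau$. Call an agent \emph{low} if her score in $\fX^*$ is at most $\sigma$. The owner of $P$ is low, and the bundles of low agents are $\tau$-safe by (S1).

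Consider the schedules of level $\tau$ in which the low agents keep their bundles and all other agents have score above $\sigma$. By Lemma~\ref{lem:trim}, one is obtained from $\fX^*$ by replacing every bundle with a most valuable $\tau$-safe subset. Let $\fX$ be such a schedule of maximum total value. Its scores that are at most $\sigma$ are the same as those of $\fX^*$.

Suppose that a feasible $Y\subseteq X_i\cup X_0$ has $u(Y)>\frac32u(X_i)$. Then $s(Y)>\tau\ge\sigma$. If $a_i$ is low, giving her $Y$ yields a schedule that beats $\fX^*$ by (L). So $a_i$ is not low, and $Y$ is disjoint from $P$. By Lemma~\ref{lem:trim}, a most valuable $\tau$-safe subset $W$ of $Y$ has score above $\tau$ and could replace $X_i$. Hence $u(W)\le u(X_i)$, and $Y$ is $\tau$-rich. By Lemma~\ref{lem:exchange} we can replace $P$ and $X_i$ by two bundles of score above $\sigma$. This again beats $\fX^*$ by (L). Thus $\fX$ is $2/3$-IO.
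\end{proof}

\subsubsection{A Valuable Pair Held by Two Agents}

From now on assume $\theta>\sigma^*$. Choose a pair $\{g,h\}$ with $u(g)=\theta\le u(h)$ and, subject to this, with $u(h)$ as large as possible. Put
\[
\tau=\min\{\theta,\MMS\}\ge\sigma^* .
\]
Let $\cG$ consist of
\begin{itemize}
\item the feasible sets of score above $\tau$, and
\item the singletons $\{j\}$ with $u(j)>\tau$ such that $j$ forms a pair with $g$ or with another job worth more than $\tau$.
\end{itemize}
This family is $\tau$-regular. Moreover,
\begin{equation}\label{eq:paired}
\text{if $u(j)>\tau$ and $j$ forms a pair with $g$ or with $h$, then $\{j\}\in\cG$.}
\end{equation}
The only case to check is that of a pair $\{j,h\}$ with $u(h)\le\tau$. Then $u(h)=\theta<u(j)$, which contradicts the choice of $\{g,h\}$.

\begin{lemma}\label{lem:case2}
If $\theta>\sigma^*$ and $\nu_\cG(J\setminus\{g,h\})\le m-2$, then there is a good schedule.
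\end{lemma}

\begin{proof}
As $\tau\le\MMS$, there are $m-2$ disjoint feasible subsets of $J\setminus\{g,h\}$, each worth at least $\tau$. Choose them so that the number $k$ of members of $\cG$ among them is largest, and call the others \emph{weak}. Weak sets are $\tau$-safe by (G2) and (S1). Let $K$ be $J$ without $g$, $h$ and the weak sets. By the choice of $k$, we have $\nu(K\cup X)=k$ for every weak set $X$. Hence $\nu(K)=k$ if there is a weak set. If there is none, then $\nu(K)=k=m-2$ by hypothesis.

Fix a timetable of $\{g,h\}$, and let $x$ be the last slot of the earlier job. If $K$ is settled, put $S=\emptyset$. Otherwise, the two parts of Lemma~\ref{lem:chunk} give a spare chunk $S$ on one side of $x$ such that $K\setminus S$ is settled. In both cases $S+g$ or $S+h$ is feasible. Let $R_1,\dots,R_k$ settle $K\setminus S$, and put $F=K\setminus\bigcup_iR_i$. Neither $F$ nor $F\cup X$, for weak $X$, contains a member.

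Give the sets $R_i$ and the weak sets to $m-2$ agents. Give $g$ and $h$ to the last two agents, one each, and add $S$ to one of their bundles so that it stays feasible. Finally, consider these two agents in turn. If the agent has no chunk yet, and the unassigned jobs contain a chunk that is feasible together with her job, give her one such chunk. The resulting charity satisfies $X_0\subseteq F\setminus S$.

The owners of the sets $R_i$ satisfy the $2/3$-IO condition by construction, and the owners of weak sets satisfy it by \eqref{eq:nomember}. Let $a_i$ be the owner of $e\in\{g,h\}$, and recall that $u(e)\ge\tau$. By \eqref{eq:paired}, every job of $F$ that forms a pair with $e$ is worth at most $\tau$. So her chunk, if she has one, is worth at most $\tau$, and $X_i$ is $\tau$-safe. Thus the schedule has level $\tau$.

Let $Y\subseteq X_i\cup X_0$ be feasible. If $e\notin Y$, then $u(Y)\le\frac32\tau$ by \eqref{eq:nomember}. Otherwise $Y=Z+e$ with $Z\subseteq F$. If $a_i$ has no chunk, then $Z$ contains none, so $u(Y)\le u(e)+\tau/2\le\frac32u(e)$. If she has a chunk, we use that $s(Z)\le\tau$ and that no job of $Z$ is worth more than $\tau$. By (S3),
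\[
u(Y)\le u(e)+\tfrac54\tau\le\tfrac32\bigl(u(e)+\tfrac12\tau\bigr)\le\tfrac32u(X_i).\qedhere
\]
\end{proof}

\subsubsection{One Job of the Pair Held in Reserve}

In the last case all $m$ agents can be served without $g$. We raise the level as far as we can without $g$, and then decide where $g$ should go.

\begin{lemma}\label{lem:case3}
If $\theta>\sigma^*$ and $\nu_\cG(J\setminus\{g,h\})\ge m-1$, then there is a good schedule.
\end{lemma}

\begin{proof}
Take $m-1$ disjoint members of $\cG$ in $J\setminus\{g,h\}$. If $\theta>\MMS$, then these sets and $\{h\}$ are all worth more than $\MMS$, which is impossible. Hence $\tau=\theta$. Call a job $t$ a \emph{partner} if $u(t)>\theta$ and $\{t,g\}$ is a pair. By the definition of $\theta$, the family $\cG$ consists of the feasible sets of score above $\theta$ and the singletons of partners.

The $m-1$ members and $\{g,h\}$ form a schedule, so one of these sets has score at most $\sigma^*<\theta$. It is not $\{g,h\}$, by (S1). Hence a partner exists, and by the choice of $h$, the job $h$ is a partner too.

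\paragraph{The level.}
A \emph{reserve schedule} is a schedule that leaves $g$ unscheduled and whose $m$ bundles all belong to $\cG$. The $m-1$ members and $\{h\}$ form one. Let $\lambda$ be the maximum, over reserve schedules, of the smallest value of a bundle. Every reserve schedule has a bundle of score below $\theta$, and this bundle is the singleton of a partner. By (G1) and (S1),
\begin{equation}\label{eq:lambda}
\sigma^*<\theta<\lambda<\tfrac32\theta .
\end{equation}
We construct a $2/3$-IO schedule of level $\lambda$. For the rest of the proof, safe sets and chunks refer to $\lambda$. We use the families
\[
\cG_1=\{X\in\cG:u(X)>\lambda\},\qquad \cG_2=\{X\in\cG_1:s(X)>\theta\}.
\]
Both are $\lambda$-regular, condition (G3) being vacuous. A member of $\cG$ worth exactly $\lambda$ is \emph{poor}.

Among the reserve schedules whose bundles are all worth at least $\lambda$, choose one with the largest number $N$ of bundles in $\cG_1$ and, subject to this, with the largest number $k$ of bundles in $\cG_2$. By the definition of $\lambda$, we have $N<m$. Call its bundles outside $\cG_2$ \emph{weak}. Each weak bundle is poor or a singleton, and so is safe. At least one of them is the singleton $\{t\}$ of a partner. Let $K$ be $J$ without $g$ and the weak bundles. By the choice of $N$ and $k$,
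\begin{equation}\label{eq:weak}
\nu_{\cG_2}(K\cup X)=\nu_{\cG_2}(K)=k\quad\text{for every weak bundle }X .
\end{equation}

\paragraph{Case 1: $K$ is settled with respect to $\cG_2$.}
Let $R_1,\dots,R_k$ settle $K$. Assign these sets and the weak bundles, and add $g$ to $\{t\}$. As $u^-(\{t,g\})=\theta$, the schedule has level $\lambda$. For each weak bundle $X$, \eqref{eq:weak} and \eqref{eq:nomember} give $u(X\cup X_0)\le\frac32\lambda$. By subadditivity, also $u(\{t,g\}\cup X_0)\le\frac32\lambda+\theta\le\frac32u(\{t,g\})$. So the schedule is $2/3$-IO.

\paragraph{Case 2: $K$ is not settled with respect to $\cG_2$.}
Fix a timetable of $\{t,g\}$, and apply Lemma~\ref{lem:chunk}(a) at the last slot of the earlier job. We get a spare chunk $S_0$ of $K$ whose span misses the placement of $t$ or that of $g$. In the former case $S_0+t\in\cG_2$ by (S2), which contradicts \eqref{eq:weak}. So the span misses the placement of $g$. Call a chunk in $J-g$ \emph{free} if its span misses this fixed placement.

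Consider all collections of $m-1$ disjoint members of $\cG$, each worth at least $\lambda$, that avoid $g$ and some free chunk. There is such a collection with $N$ sets in $\cG_1$: take $k$ disjoint members of $\cG_2$ in $K\setminus S_0$ and the weak bundles, and discard one poor bundle. Choose a collection with the largest number $k'\ge N$ of sets in $\cG_1$. Its other $m-1-k'$ sets are poor. Let $K'$ be $J$ without $g$ and these poor sets.

We have $\nu_{\cG_1}(K')=k'$. Otherwise $k'+1$ members of $\cG_1$ and the poor sets would form a reserve schedule that contradicts the choice of $N$. So the free chunk avoided by the collection is spare in $K'$ with respect to $\cG_1$. Lemma~\ref{lem:chunk}(b) gives a free spare chunk $S$ and sets $R_1,\dots,R_{k'}\in\cG_1$ that settle $K'\setminus S$.

Assign the sets $R_i$, the $m-1-k'$ poor sets, and $S+g$. The last bundle is feasible, and is worth more than $\theta+\lambda/2>\lambda$ by \eqref{eq:lambda}. It is safe, because either $u(S)\le\lambda$, or $|S|=1$ and $u^-(S+g)\le\theta$. So the schedule has level $\lambda$.

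The owners of the sets $R_i$ satisfy the $2/3$-IO condition by construction. For a poor bundle $X$, the set $X\cup X_0$ contains no member of $\cG_1$ by the choice of $k'$, so \eqref{eq:nomember} applies. Finally, $S\cup X_0$ contains no member of $\cG_1$, since $\nu_{\cG_1}(K')=k'$. Let $Y\subseteq(S+g)\cup X_0$ be feasible. If $g\notin Y$, then $u(Y)\le\frac32\lambda$ by \eqref{eq:nomember}. Otherwise let $Z=Y-g$. No job of $Z$ is worth more than $\lambda$, as it would be a partner whose singleton lies in $\cG_1$. Since $Z\notin\cG_1$, we have $u(Z)\le\lambda$ or $s(Z)\le\theta$. By (S3) and \eqref{eq:lambda},
\[
u(Z)\le\max\bigl\{\lambda,\ \tfrac34\theta+\tfrac12\lambda\bigr\}\le\tfrac12\theta+\tfrac34\lambda .
\]
Therefore $u(Y)=\theta+u(Z)\le\frac32(\theta+\frac12\lambda)\le\frac32u(S+g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:case1}, \ref{lem:case2} and~\ref{lem:case3} cover all instances, so a good schedule exists. It is $2/3$-IO by definition, and EF1 because it has a level. This level is at least $\sigma^*\ge\frac23\MMS$.
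\end{proof}

\section{EF1 and IO Scheduling}

We now turn to binary utilities. Agent $a_i$ \emph{likes} job $j$ if $u_i(j)=1$. We consider only schedules in which every agent likes all her jobs. Such a schedule is EF1 exactly when no agent $a_i$ likes $|X_i|+2$ or more jobs of another bundle.

\subsection{Compatibility of EF1 and IO}

\begin{theorem}\label{thm:binary}
Every instance of \FISP{binary, flexible} has an EF1 and IO schedule.
\end{theorem}

\begin{proof}
Consider schedules together with a timetable of each bundle, and let $f(j)$ be the last slot of a scheduled job $j$. The \emph{rank} of $a_i$ is $\bigl(|X_i|,-\sum_{j\in X_i}f(j)\bigr)$, and ranks are compared lexicographically. Choose a schedule and timetables whose vector of ranks is leximin-largest. This schedule is IO, since otherwise one agent could raise her rank without affecting the others.

Suppose that it is not EF1. Let $X_i=\{b_1,\dots,b_L\}$, and let $a_i$ like the jobs $c_1,\dots,c_{L+2}$ of $X_k$, where both lists are in order of time. Let $l\le L$ be the first index with $f(c_l)<f(b_l)$, and put $l=L+1$ if there is none. If $l>1$, then $c_l$ starts after slot $f(c_{l-1})\ge f(b_{l-1})$. If $l\le L$, then $c_l$ ends before $b_l$ does. Hence $a_i$ can take $c_l$ with its current placement, either in place of $b_l$ or, if $l=L+1$, as an additional job.

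Her rank rises. Agent $a_k$ keeps at least $L+1$ jobs, so her rank stays above the old rank of $a_i$. By (L), this contradicts the choice of the schedule.
\end{proof}

\subsection{A Polynomial-time Algorithm for \texorpdfstring{\FISP{binary, rigid}}{Binary Utilities and Rigid Jobs}}

\begin{theorem}\label{thm:rigid}
For \FISP{binary, rigid}, Algorithm~\ref{alg:rigid} computes an EF1 and IO schedule in polynomial time.
\end{theorem}

\begin{algorithm}[htb]
\caption{Earliest Deadline First + Fewest Jobs}\label{alg:rigid}
\begin{algorithmic}[1]
\STATE Set $X_1=\dots=X_m=\emptyset$.
\FORALL{jobs $j$, in non-decreasing order of deadline}
\STATE Among the agents $a_i$ who like $j$ and for whom $X_i+j$ is feasible, give $j$ to one with the fewest jobs. If there is no such agent, leave $j$ to the charity.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}
The running time is clearly polynomial. An unscheduled job that $a_i$ likes overlaps a job of $X_i$ that was considered earlier, and so contains the last slot of that job. Thus every job that she likes in $X_i\cup X_0$ contains one of the $|X_i|$ slots $d_j$ with $j\in X_i$. A feasible set has at most $|X_i|$ such jobs, which proves IO.

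For EF1, let $c_1,\dots,c_q$ be the jobs of another bundle $X_k$ that $a_i$ likes, in order of time. We show by induction that $|X_i|\ge l-1$ just before $c_l$ is assigned. This is trivial for $l=1$, so let $l>1$. If $X_i+c_l$ is feasible at that moment, then $|X_i|\ge|X_k|\ge l-1$. Otherwise some $j\in X_i$ overlaps $c_l$, so $d_j\ge r_{c_l}>d_{c_{l-1}}$. Then $j$ was assigned after $c_{l-1}$, and the induction hypothesis gives $|X_i|\ge l-1$. Taking $l=q$ proves EF1.
\end{proof}

\subsection{A Polynomial-time Reduction for \texorpdfstring{\FISP{unweighted, flexible}}{Unweighted Flexible Jobs}}

A \emph{$\beta$-oracle} takes a set $K\subseteq J$ and returns a feasible subset of $K$, with a timetable, whose size is at least $\beta$ times the maximum.

\begin{theorem}\label{thm:flex}
For \FISP{unweighted, flexible}, Algorithm~\ref{alg:flex} computes an EF1 and $\beta$-IO schedule with $O(mn^3)$ calls to a $\beta$-oracle and polynomial additional time.
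\end{theorem}

The algorithm stores a timetable of every bundle. A job that moves between two sets keeps its placement.

\begin{algorithm}[htb]
\caption{Improve + Rebalance}\label{alg:flex}
\begin{algorithmic}[1]
\STATE Set $X_1=\dots=X_m=\emptyset$.
\WHILE{for some agent $a_i$ the oracle returns $Y\subseteq X_i\cup X_0$ with $|Y|>|X_i|$}
\STATE Replace $X_i$ by any $|X_i|+1$ jobs of $Y$.
\IF{some agent $a_k$ has $|X_k|=|X_i|-2$}
\IF{some job $b\in X_k$ overlaps three jobs of $X_i$}
\STATE Let $c$ be the middle one of the three. Set $X_k=X_k-b+c$ and $X_i=X_i-c$.\label{line:short}
\ELSE
\STATE In the overlap graph of $X_i\cup X_k$, take a component with one more job from $X_i$ than from $X_k$, and exchange its jobs between $a_i$ and $a_k$.\label{line:swap}
\ENDIF
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{proof}
In line~\ref{line:short}, the placement of $c$ lies strictly inside that of $b$. So $X_k-b+c$ is feasible and $p_c<p_b$. In line~\ref{line:swap}, the overlap graph is bipartite, and every job of $X_k$ has degree at most $2$. A component with $x$ jobs of $X_k$ and $y$ jobs of $X_i$ therefore satisfies $x+y-1\le2x$, that is, $y-x\le1$. These differences sum to $2$, so one of them equals $1$. Exchanging that component keeps both bundles feasible and makes their sizes equal.

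Thus the bundle sizes differ by at most one after every iteration, and the schedule is EF1. When the loop stops, the guarantee of the oracle shows that it is $\beta$-IO.

An iteration that does not execute line~\ref{line:short} increases the number of scheduled jobs. An iteration that does execute it ends with all sizes unchanged. It replaces one job of a smallest bundle by a shorter job, and changes no other smallest bundle. Number the jobs from $1$ to $n$ in non-decreasing order of processing time. The sum of the numbers of the jobs in the smallest bundles is at most $n^2$, and it falls in each iteration of the second kind. So there are $O(n^3)$ iterations, each with at most $m$ oracle calls.
\end{proof}

For every fixed $\epsilon>0$, the maximum number of jobs on one machine has a randomized polynomial-time approximation within a factor $4/3+\epsilon$ \cite{AGTW}, and within $12/11+\epsilon$ according to \cite{CKKMOS}. Since no output exceeds the optimum, taking the best of $O(\epsilon^{-1}\log(mn))$ runs turns a guarantee in expectation into one that holds for all calls with high probability, at a further loss of $\epsilon$. This gives the ratios stated after Main Result~3. The output is EF1 for every outcome of the random choices.

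\section{Conclusion and Future Directions}

An EF1 schedule can always retain $2/3$ of individual optimality when utilities are identical, and this is tight. When utilities are binary it can retain all of it. Two questions remain. The first is the constant for arbitrary utilities, which lies in $[1/2,2/3]$ by Observation~\ref{obs:half} and Lemma~\ref{lem:tight}. Our proof compares all bundles with one level, and it is unclear what should replace this level when agents disagree. The second is computational. The proof of Theorem~\ref{thm:main} uses several extremal choices, and we do not know whether an EF1 and $2/3$-IO schedule can be found in polynomial time for \FISP{identical, rigid}.

\end{document}
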